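# The Spectral Radius and the Optimal Parameter of the HSS Iteration for the Model Convection-Diffusion Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard bound for the Hermitian/skew-Hermitian splitting (HSS) iteration ignores the skew-Hermitian part, yet convection is observed to accelerate the iteration. We quantify this effect for the Dirichlet model problem on the $d$-dimensional unit cube, with constant convection coefficient $q$ and mesh size $h$. If $q$ is bounded away from zero and $qh\to0$, then, for centered and upwind differences, the parameter minimizing the spectral radius is asymptotic to $dh\sqrt{2\pi^2+q^2/2}$, and the minimum is $1-(1+o(1))h\sqrt{2\pi^2+q^2/2}$. In particular, the rate constant jumps from $\pi$ to $\sqrt2\pi$ at $q=0$. For centered differences with a fixed mesh Reynolds number $r=qh/2$ and sufficiently fine grids, the minimal spectral radius stays at a distance of exact order $\min\{r,r^{-1/2}\}$ from one, and for large $r$ the optimal parameter has order $\sqrt r$. The mesh-independent upper bound extends to a skew-symmetric discretization of variable flows on bounded domains, provided some smooth function increases uniformly along the flow.

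**Key words.** Hermitian/skew-Hermitian splitting, convection-diffusion equation, spectral radius, optimal parameter, mesh Reynolds number

**AMS subject classifications.** 65F10, 65F15, 65N22

## 1. Introduction

Consider the system of linear equations $Ax=b$ arising from

$$-\Delta u+q(u_{x_1}+\cdots+u_{x_d})=f,\qquad q>0,\tag{1.1}$$

on $(0,1)^d$ with Dirichlet boundary conditions. We use $n$ interior points in each direction, put $h=1/(n+1)$, discretize the convective terms by centered or upwind differences, and multiply the equations by $h^2$. Let $H$ and $S$ be the Hermitian and skew-Hermitian parts of $A$. Bai, Golub, and Ng [2] introduced the following method.

**The HSS iteration method.** *Choose $\alpha>0$ and $x^{(0)}$, and for $k=0,1,\ldots$ solve*

$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\(\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+b.\end{cases}$$

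The iteration matrix is $M(\alpha)=(\alpha I+S)^{-1}PQ(\alpha I+S)$, where

$$P=(\alpha I-H)(\alpha I+H)^{-1},\qquad Q=(\alpha I-S)(\alpha I+S)^{-1}.\tag{1.2}$$

Since $Q$ is unitary, the spectral radius $\rho(\alpha)$ of $M(\alpha)$ is at most $\sigma(\alpha)=\|P\|_2<1$. This bound is minimized by $\alpha^*=\sqrt{\gamma_{\min}\gamma_{\max}}$, where $\gamma_{\min}$ and $\gamma_{\max}$ are the extreme eigenvalues of $H$. For (1.1), it gives $\sigma(\alpha^*)=1-\pi h+O(h^2)$ for every $q$ [2, section 4].

The experiments in [2] show much faster convergence. For $d=1$, $n=64$, $q=100$, and centered differences, the bound is about $0.95$, whereas the smallest spectral radius is about $0.45$. For strong convection the best parameter was found to be roughly $\tilde\alpha=qh/2$, a choice supported there by a $2$-by-$2$ example. We ask what the spectral radius actually is, which parameter $\alpha_{\rm opt}$ minimizes it, and whether convection can remove its dependence on the number of grid points.

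Bai, Golub, and Li [1] minimized the spectral radius for certain two-by-two block matrices, and Benzi, Gander, and Golub [3] optimized the iteration for a saddle-point problem by Fourier analysis. Practical parameter estimates are given in [9, 16]. The acceleration by convection has been attributed to a mixing effect of the two half-steps; see Bertaccini et al. [4] and the account in [14, section 3]. Greif and He [8] obtained a bound involving $\|S\|_2$ for a modified iteration. To our knowledge, $\sigma(\alpha)$ has remained the best proved bound for the spectral radius of the original iteration on (1.1).

We prove that, if $q$ is bounded away from zero and $qh\to0$, then

$$\alpha_{\rm opt}\sim dh\sqrt{2\pi^2+q^2/2},\qquad 1-\rho(\alpha_{\rm opt})\sim h\sqrt{2\pi^2+q^2/2}.\tag{1.3}$$

These are the classical formulas with both ends of the spectrum changed. The number $\gamma_{\min}$ is replaced by the smallest eigenvalue of $A$, and $\gamma_{\max}\approx4d$ is replaced by the diagonal entry of $A$, which is about $2d$. The second change occurs for every fixed $q>0$, however small. Neither is visible to a periodic Fourier analysis, in which $H$ and $S$ commute and $\rho(\alpha)=\sigma(\alpha)$.

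For centered differences with fixed $r=qh/2$ and large $n$, we prove that $1-\rho(\alpha_{\rm opt})$ has exact order $\min\{r,r^{-1/2}\}$. The rule $\tilde\alpha=qh/2$ attains this order for $r\le1$. It fails to do so for large $r$, where $\alpha_{\rm opt}$ has order $\sqrt r$.

Our upper bounds use a diagonal similarity with exponential weights. This device is familiar from the theory of consistently ordered matrices [15], the symmetrization of convection-diffusion matrices [7], and the work of Combes and Thomas [6]. Here we insert it into an energy identity for the two half-steps, with a weight that depends on the eigenvalue being estimated.

In section 2, we establish the mesh-independent bound. Section 3 contains the proof of (1.3), and section 4 treats large mesh Reynolds numbers. We compare the formulas with published computations in section 5 and conclude in section 6. Two auxiliary lemmas are proved in the appendix.

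## 2. A mesh-independent convergence bound

Let $J$ be the $n$-by-$n$ matrix with ones on the superdiagonal and zeros elsewhere. Let $J_j$ be the matrix of order $N=n^d$ that acts as $J$ in the $j$th direction, and put

$$B=\frac1d\sum_{j=1}^dJ_j,\qquad K=\frac{B+B^*}{2},\qquad D=\frac{B-B^*}{2}.$$

The coefficient matrix is $m(I-K+rD)$, where

$$m=2d,\quad r=\frac{qh}2\quad\text{(centered)};\qquad m=d(2+qh),\quad r=\frac{qh}{2+qh}\quad\text{(upwind)}.$$

Dividing both $A$ and $\alpha$ by $m$ leaves the iteration matrix unchanged. *From now on we use this scaling*, so that

$$A=H+S,\qquad H=I-K,\qquad S=rD.\tag{2.1}$$

For both schemes, $\alpha^*$ becomes $\sin\pi h$ and $\tilde\alpha$ becomes $r/(2d)$. A minimizer $\alpha_{\rm opt}$ exists because $\rho(\alpha)\ge|\det P|^{1/N}\to1$ as $\alpha\to0$ or $\infty$.

Norms are Euclidean, $\langle f,g\rangle=g^*f$, and $[f]=\langle Hf,f\rangle^{1/2}$. A scalar added to a matrix stands for a multiple of $I$. The letters $c$ and $C$ denote positive constants that may change from line to line.

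Since $\|Kf\|^2+\|Df\|^2=\frac12(\|Bf\|^2+\|B^*f\|^2)\le\|f\|^2$, we have

$$\|Hf\|^2+\|Df\|^2\le2[f]^2.\tag{2.2}$$

Let $X$ be diagonal, with entry $-(k_1+\cdots+k_d)$ at the grid point $(k_1h,\ldots,k_dh)$. For any matrix $F$, write $F_t=e^{tX}Fe^{-tX}$. Then $B_t=e^tB$ and $(B^*)_t=e^{-t}B^*$, so

$$H_t=I-(\cosh t)K-(\sinh t)D,\qquad S_t=r\big((\sinh t)K+(\cosh t)D\big).\tag{2.3}$$

The following lemma does not use the special form of these matrices.

**Lemma 2.1.** *Let $\lambda\ne0$, $p=\frac12(1+\lambda^{-1})$, and $p'=1-p$. If*

$$(\alpha+H_t)u=(\alpha-S_t)v,\qquad\lambda^{-1}(\alpha-H_t)u=(\alpha+S_t)v+2g,\tag{2.4}$$

*then*

$$\alpha v=\alpha pu+p'H_tu-g,\tag{2.5}$$

$$S_tv=-\alpha p'u-pH_tu-g,\tag{2.6}$$

$$\|(\alpha+S_t)v\|^2-\|(\alpha-H_t)u\|^2=4\alpha W,\tag{2.7}$$

*where $W=\operatorname{Re}\langle H_tu,u\rangle+\operatorname{Re}\langle S_tv,v\rangle$. If $\lambda$ is an eigenvalue of $M(\alpha)$, then for every real $t$ the system (2.4) has a solution with $g=0$ and $u,v\neq0$.*

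*Proof.* Adding and subtracting the equations in (2.4) gives (2.5) and (2.6). For (2.7), apply the identity

$$\|(\alpha+F)f\|^2-\|(\alpha-F)f\|^2=4\alpha\operatorname{Re}\langle Ff,f\rangle$$

to $(H_t,u)$ and $(S_t,v)$, and add the results. For the last assertion, take an eigenvector $v$, put $u=(\alpha+H)^{-1}(\alpha-S)v$, and multiply both vectors by $e^{tX}$. ∎

We state the first main theorem in terms general enough to cover variable coefficients.

**Theorem 2.2.** *Let $H$ and $X$ be Hermitian, with $0<H\le2I$, and let $S$ be skew-Hermitian. Suppose that, for some $r>0$ and $\Lambda\ge1$, the inequalities*

$$\begin{gathered}\|Sf\|\le\Lambda r[f],\qquad\|H_t-H\|\le\Lambda t,\\ \operatorname{Re}\langle H_tf,f\rangle\ge[f]^2-\Lambda t^2\|f\|^2,\qquad\operatorname{Re}\langle S_tf,f\rangle\ge rt\big(\Lambda^{-1}\|f\|^2-\Lambda[f]^2\big)\end{gathered}\tag{2.8}$$

*hold for all $f$ and $0\le t\le1/\Lambda$. Then, with $c>0$ depending only on $\Lambda$,*

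$$\rho(\alpha)\le1-c\min\Big\{\alpha,\ \frac1\alpha,\ \frac\alpha r,\ \frac{r^2}\alpha\Big\}\qquad\forall\alpha>0.\tag{2.9}$$

*Proof.* Put $\Theta=\min\{\alpha^2,1,\alpha^2/r,r^2\}$, so that the minimum in (2.9) is $\Theta/\alpha\le1$. It suffices to consider an eigenvalue with $|\lambda|\ge\frac12$. Then $|p|,|p'|\le\frac32$. We apply Lemma 2.1 with $g=0$ and $\|u\|=1$, and we claim that $t$ can be chosen so that

$$t^2\le\Theta\qquad\text{and}\qquad W\ge c(\Theta+[u]^2).\tag{2.10}$$

Suppose first that $|p|\le\min\{\frac12,r^{-1/2}\}$, and take $t=0$. Then $|p'|\ge\frac12$, and (2.5) gives $\|v\|\le|p|+C[u]/\alpha$. Taking the inner product of (2.6) with $u$, we obtain

$$\frac\alpha2\le\|v\|\,\|Su\|+|p|[u]^2\le C\Big(\sqrt r\,[u]+\frac r\alpha[u]^2+[u]^2\Big).$$

Hence $W=[u]^2\ge c\min\{\alpha^2/r,\alpha\}\ge c\Theta$, and (2.10) holds.

Otherwise, take $t=\kappa\Theta/(r|p|^2)$, where $0<\kappa\le1/(4\Lambda)$ will be fixed below. Since $t\le\kappa\Theta\max\{4/r,1\}$, we have

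$$t^2\le16\kappa^2\Theta,\qquad rt\le4\kappa\alpha^2.$$

By (2.5), $v=pu+y$ with $\|y\|\le C([u]+t)/\alpha$. Moreover,

$$\|v\|^2\ge\tfrac12|p|^2-\|y\|^2,\qquad[v]^2\le2|p|^2[u]^2+4\|y\|^2.$$

Substitution in (2.8) yields

$$W\ge[u]^2-\Lambda t^2+\frac{\kappa\Theta}{2\Lambda}-C\kappa([u]^2+t^2)\ge(1-C\kappa)[u]^2+\Big(\frac\kappa{2\Lambda}-C\kappa^2\Big)\Theta,$$

with $C$ independent of $\kappa$. A sufficiently small $\kappa$ gives (2.10).

In both cases, $\|(\alpha-H_t)u\|^2\le C(\alpha^2+[u]^2)$. From (2.7) and $\Theta\le\alpha^2$, we conclude that

$$|\lambda|^{-2}-1\ge c\alpha\,\frac{\Theta+[u]^2}{\alpha^2+[u]^2}\ge c\,\frac\Theta\alpha,$$

which proves (2.9). ∎

**Corollary 2.3.** *For the model matrices (2.1), the bound (2.9) holds for all $d$, $n$, and $r>0$ with an absolute constant $c_1$. In particular,*

$$\rho\big(\min\{r,\sqrt r\}\big)\le1-c_1\min\{r,r^{-1/2}\},$$

*and $\rho(\tilde\alpha)\le1-c_1r/(2d)$ when $r\le1$.*

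*Proof.* By (2.2) and (2.3), the inequalities (2.8) hold with $\Lambda=2$. ∎

The upwind scheme always has $r<1$. For that scheme, $\rho(\tilde\alpha)$ is therefore bounded away from one uniformly over all $n$ and $q$ with $qh\ge1$.

Now let $\Omega\subset\mathbb R^d$ be bounded and open, let $\mathbf b\in C^1(\mathbb R^d;\mathbb R^d)$, and let $0<h\le1$. For functions on $\Omega\cap h\mathbb Z^d$, extended by zero, define

$$(Hf)(x)=f(x)-\frac1{2d}\sum_{j,\pm}f(x\pm he_j),\qquad(Sf)(x)=\frac r{2d}\sum_{j,\pm}\pm b_j\big(x\pm\tfrac h2e_j\big)f(x\pm he_j).$$

With $r=qh/2$, this is a scaled centered discretization of $-\Delta+q(\mathbf b\cdot\nabla+\frac12\operatorname{div}\mathbf b)$.

**Corollary 2.4.** *If $\mathbf b\cdot\nabla\phi\ge1$ on $\Omega$ for some real $\phi\in C^2(\mathbb R^d)$, then these matrices satisfy (2.9), with $c$ independent of $h$, $r$, and $\alpha$.*

*Proof.* We verify (2.8) for $X=-\operatorname{diag}(\phi(x)/h)$. For an edge $e=(x,y)$ with $y=x+he_j$, put $b_e=b_j(x+\frac h2e_j)$ and $\phi_e=(\phi(y)-\phi(x))/h$. These numbers are uniformly bounded on edges that meet $\Omega$.

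We have $2d[f]^2=\sum_e|f(x)-f(y)|^2$, and the discrete Poincaré inequality gives $h\|f\|\le C[f]$. Thus $\|Sf\|\le Cr([f]+h\|f\|)\le Cr[f]$. The similarity multiplies the two entries belonging to $e$ by $e^{\pm t\phi_e}$. Hence $H_t-H=O(t)$, its Hermitian part is $O(t^2)$, and

$$\operatorname{Re}\langle S_tf,f\rangle=\frac r{2d}\sum_eb_e\sinh(t\phi_e)\big(|f(x)|^2+|f(y)|^2-|f(x)-f(y)|^2\big).$$

The sum of $b_e\sinh(t\phi_e)$ over the edges at $x$ is $2t(\mathbf b\cdot\nabla\phi(x)+O(h+t^2))$. Therefore

$$\operatorname{Re}\langle S_tf,f\rangle\ge\frac{rt}d\big((1-Ch-Ct^2)\|f\|^2-C[f]^2\big).$$

Finally, $Ch\|f\|^2\le\frac14\|f\|^2+C'[f]^2$ by the Poincaré inequality. Thus (2.8) holds for a sufficiently large $\Lambda$. ∎

## 3. Sharp asymptotics for small mesh Reynolds numbers

We return to the model matrices (2.1) and put

$$\varepsilon=\sqrt{r^2+\pi^2h^2},\qquad\mu(\alpha)=\min\Big\{2\alpha,\frac{\varepsilon^2}\alpha\Big\},\qquad\omega=\varepsilon^{1/2}\ln\frac1\varepsilon.$$

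Throughout this section, we assume that

$$r\ge q_0h\ \text{ for a fixed }q_0>0,\qquad\text{and }\varepsilon\text{ is sufficiently small}.\tag{3.1}$$

Thus $r$ and $\varepsilon$ are comparable. Some statements also require

$$\varepsilon/a\le\alpha\le a\varepsilon\quad\text{for a fixed }a\ge1.\tag{3.2}$$

Constants, including the threshold for $\varepsilon$, may depend on $d$ and $q_0$, and on $a$ when (3.2) is assumed. For vectors and matrices, $O(\cdot)$ refers to the norm.

If $\tanh t=r$, then by (2.3)

$$A_t=I-\sqrt{1-r^2}\,K\tag{3.3}$$

is Hermitian. Its smallest eigenvalue is

$$\lambda_1=1-\sqrt{1-r^2}\cos\pi h=\tfrac12\varepsilon^2+O(\varepsilon^4).$$

This matrix is a function of $H$, and $A_t\ge c(H+\varepsilon^2)$.

The first lemma excludes eigenvalues close to the unit circle. We allow a defect $g$ so that it can also be used to bound the powers of $M(\alpha)$.

**Lemma 3.1.** *Assume (3.1) and (3.2), and let $1-2\alpha\le|\lambda|\le1$. There is a real $t=O(\varepsilon)$, depending on $\lambda$, with the following property. If (2.4) has a solution with $\|v\|=1$ and $\|g\|\le\delta\varepsilon^2$, where $0\le\delta\le1$, then*

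$$1-|\lambda|\ge\mu(\alpha)-C\varepsilon(\varepsilon+\delta).$$

*Proof.* We begin with estimates valid for any $t=O(\varepsilon)$. Since $S_t=O(\varepsilon)$, (2.4) gives $(\alpha\pm H_t)u=O(\varepsilon)$. Hence $u=O(1)$ and $H_tu=O(\varepsilon)$. Identity (2.7) becomes

$$(1-|\lambda|^2)\|(\alpha+S_t)v\|^2=4\alpha W+O(\delta\varepsilon^3),\tag{3.4}$$

where

$$W=(\cosh t)[u]^2-(\cosh t-1)\|u\|^2+r(\sinh t)\langle Kv,v\rangle.\tag{3.5}$$

Thus $W=O(\varepsilon^2)$ and $[u]=O(\varepsilon)$. By (2.2) and (2.3), each of $S_tu$, $S_t^*u$, $(H_t-H)u$, and $\langle H_tu,u\rangle$ is $O(\varepsilon^2)$. Taking the inner product of (2.6) with $u$, we obtain

$$|p'|\,\|u\|^2=O(\varepsilon).\tag{3.6}$$

For the particular choice $\tanh t=r$, equation (2.5) gives $\|v-u\|\le C_0(|p'|+\varepsilon)$ with a constant $C_0$. Fix $\eta=1/(4C_0)$.

*Case 1: $|p'|\le\eta$.* Take $\tanh t=r$. Then $\|u\|\ge\frac12$, so (3.6) gives $p'=O(\varepsilon)$, and hence $v-u=O(\varepsilon)$. It follows that $S_tv=O(\varepsilon^2)$ and $\|(\alpha+S_t)v\|^2=\alpha^2(1+O(\varepsilon))$. Also,

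$$W=\langle A_tu,u\rangle+r(\sinh t)\big(\langle Kv,v\rangle-\langle Ku,u\rangle\big)\ge\tfrac12\varepsilon^2-C\varepsilon^3.$$

By (3.4), $1-|\lambda|^2\ge2\varepsilon^2/\alpha-C\varepsilon(\varepsilon+\delta)$.

*Case 2: $|p'|>\eta$.* Put $\beta=\alpha/p'$, whose modulus is comparable to $\varepsilon$, and choose $t=O(\varepsilon)$ by

$$r\sinh t=-|\beta|^2.$$

From (3.6) and (2.5),

$$\|u\|^2=O(\varepsilon),\qquad H_tu=\beta(v-pu)+O(\varepsilon^2).$$

The inner product of the second relation with $u$ shows that $\langle v,u\rangle=O(\varepsilon)$. Since $(\alpha-H_t)u=\beta(u-v)+O(\varepsilon^2)$, we obtain

$$\|(\alpha+S_t)v\|^2=|\beta|^2(1+O(\varepsilon)),\qquad\langle Hu,\beta v\rangle=|\beta|^2+O(\varepsilon^3).$$

Using $[v]^2=1-\langle Kv,v\rangle$ and (3.5), we find that

$$0\le[u-\beta v]^2=[u]^2-|\beta|^2-|\beta|^2\langle Kv,v\rangle+O(\varepsilon^3)=W-|\beta|^2+O(\varepsilon^3).$$

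By (3.4), $1-|\lambda|^2\ge4\alpha-C\varepsilon(\varepsilon+\delta)$.

In either case, the conclusion follows from $1-|\lambda|\ge\frac12(1-|\lambda|^2)$. ∎

We next show that both cases are realized by eigenvalues. Since $M(\alpha)$ is not normal, approximate eigenvectors do not suffice, and we use the trace argument of Lemma A.1.

**Lemma 3.2.** *Assume (3.1). For every $\alpha>0$, the matrix $M(\alpha)$ has an eigenvalue $\lambda$ with*

$$1-|\lambda|\le\mu(\alpha)(1+C\omega).$$

*Proof.* Let $Z=A^{-1}(\alpha^2+HS)$. Since $(\alpha\pm H)(\alpha\pm S)=A(Z\pm\alpha)$, we have $M(\alpha)=(Z+\alpha)^{-1}(Z-\alpha)$. Each eigenvalue $z$ of $Z_t$ therefore gives an eigenvalue

$$\lambda=\frac{z-\alpha}{z+\alpha},\qquad\text{with}\qquad1-|\lambda|^2=\frac{4\alpha\operatorname{Re}z}{|z+\alpha|^2}.\tag{3.7}$$

We take $\tanh t=r$ throughout the proof. Note that $\|H^{-1/2}D\|\le\sqrt2$ by (2.2).

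*Case 1: $\alpha\ge\varepsilon/\sqrt2$.* From $A_t\ge c(H+\varepsilon^2)$ and (2.3), we get $A_t^{-1}S_t=O(1)$. Hence

$$Z_t=\alpha^2A_t^{-1}+S_t-A_t^{-1}S_t^2=\alpha^2A_t^{-1}+O(\varepsilon),$$

and $\lambda_1\alpha^{-2}Z_t=\lambda_1A_t^{-1}+O(\varepsilon)$. By Lemma A.2(i) with $\xi=\varepsilon^2$, at least $\varepsilon^{2d}N$ eigenvalues of $\lambda_1A_t^{-1}$ lie in $[1-C\varepsilon^2,1]$. Lemma A.1 gives an eigenvalue $z=\alpha^2\lambda_1^{-1}(1+O(\omega))$ of $Z_t$. For this eigenvalue,

$$1-|\lambda|\le\frac{2\alpha}{|z|}=\frac{\varepsilon^2}\alpha(1+O(\omega)).$$

*Case 2: $\alpha<\varepsilon/\sqrt2$.* Define

$$\gamma=\alpha^2+r^2,\qquad z_0=\gamma+i(r+\varepsilon^2),\qquad w=\alpha^2/z_0,$$

$$R=(A_t-w)^{-1},\qquad Y=S_t(w-S_t),\qquad L=I+iD,\qquad\Gamma=\varepsilon^2(rL+\varepsilon^2)^{-1}.$$

We shall prove that

$$-i\varepsilon^2(Z_t-z_0)^{-1}=\Gamma+O(\varepsilon^{1/2}).\tag{3.8}$$

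Direct multiplication gives $A_t(Z_t-z_0)=(A_t-w)(S_t-z_0)+Y$. Since $S=ir(I-L)$, this can be written as

$$RA_t(Z_t-z_0)=-i\varepsilon^2\Gamma^{-1}+E,\qquad E=S_t-S+RY-\gamma.\tag{3.9}$$

We have $w=O(\varepsilon)$ and $\arg w=-\pi/2+O(\varepsilon)$. Thus $R(H+\varepsilon^2+|w|)=O(1)$, and consequently

$$R=O(\varepsilon^{-2}),\qquad wR=O(1),\qquad RS=O(1),\qquad wRD=O(\varepsilon^{1/2}).\tag{3.10}$$

Moreover, $0<\Gamma\le I$ and $\Gamma^{1/2}L\Gamma^{1/2}=O(\varepsilon)$. Parts (ii) and (iii) of Lemma A.2 give

$$K\Gamma^{1/2}=O(\varepsilon^{1/2}),\qquad L\Gamma^{1/2}=O(\varepsilon^{1/2}),\qquad RD^2\Gamma^{1/2}=O(1).\tag{3.11}$$

Write $S_t=\chi S+\psi K$, where $\chi=\cosh t=1+O(\varepsilon^2)$ and $\psi=r\sinh t=O(\varepsilon^2)$. By (3.11), $S_t\Gamma^{1/2}=ir\Gamma^{1/2}+O(\varepsilon^{3/2})$. Since $ir(w-ir)=\gamma+O(\varepsilon^3)$, we obtain

$$(S_t-S)\Gamma^{1/2}=O(\varepsilon^{5/2}),\qquad(Y-\gamma)\Gamma^{1/2}=O(\varepsilon^{5/2}).\tag{3.12}$$

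Next, because $K$ commutes with $R$,

$$RY=\chi rwRD-\chi^2r^2RD^2+\psi\big(wRK-\chi RSK-\chi KRS-\psi RK^2\big).$$

The expression in parentheses is $O(1)$ by (3.10). Using $I=L-iD$, we also have

$$wRD\Gamma^{1/2}=(wRD)(L\Gamma^{1/2})-iwRD^2\Gamma^{1/2}=O(\varepsilon).$$

Therefore

$$RY\Gamma^{1/2}=O(\varepsilon^2).\tag{3.13}$$

Finally, (3.3) and (3.11) imply that

$$\Gamma^{1/2}R=\Gamma^{1/2}+VR,\qquad V=\Gamma^{1/2}\big(\sqrt{1-r^2}\,K+w\big)=O(\varepsilon^{1/2}).\tag{3.14}$$

Combining (3.12)–(3.14), we get $\Gamma^{1/2}E\Gamma^{1/2}=O(\varepsilon^{5/2})$. Hence the matrix in (3.9) is invertible, and

$$-i\varepsilon^2(Z_t-z_0)^{-1}=\Gamma^{1/2}\big(I+O(\varepsilon^{1/2})\big)\Gamma^{1/2}RA_t.$$

Since $RA_t=I+wR$, relations (3.10) and (3.14) give $\Gamma^{1/2}RA_t=\Gamma^{1/2}+O(\varepsilon^{1/2})$. This proves (3.8).

By Lemma A.2(i) and (ii), at least $\varepsilon^{2d}N$ eigenvalues of $L$ are $O(\varepsilon^2)$. The corresponding eigenvalues of $\Gamma$ lie in $[1-C\varepsilon,1]$. Lemma A.1 now gives an eigenvalue $z$ of $Z_t$ with $-i\varepsilon^2/(z-z_0)=1+O(\omega)$, that is,

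$$z=\gamma+ir+O(\varepsilon^2\omega).$$

Both $\operatorname{Re}z$ and $|z+\alpha|^2$ equal $\gamma(1+O(\omega))$. By (3.7), $1-|\lambda|^2=4\alpha(1+O(\omega))$, and so $1-|\lambda|=2\alpha(1+O(\omega))$. ∎

The two lemmas determine the spectral radius to leading order.

**Theorem 3.3.** *For the model matrices (2.1), under (3.1) and (3.2),*

$$\mu(\alpha)(1-C\varepsilon)\le1-\rho(\alpha)\le\mu(\alpha)(1+C\omega).$$

*The right-hand inequality holds for all $\alpha>0$ under (3.1) alone.*

*Proof.* An eigenvalue with $|\lambda|<1-2\alpha$ satisfies $1-|\lambda|\ge\mu(\alpha)$. To every other eigenvalue, apply Lemmas 2.1 and 3.1 with $\delta=0$, noting that $\mu(\alpha)\ge\varepsilon/a$. The right-hand inequality is Lemma 3.2. ∎

**Corollary 3.4.** *Under (3.1), every minimizer of $\rho$ over $(0,\infty)$ satisfies*

$$\alpha_{\rm opt}=\frac\varepsilon{\sqrt2}(1+O(\omega)),\qquad1-\rho(\alpha_{\rm opt})=\sqrt2\,\varepsilon(1+O(\omega)).$$

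*In the original scaling, this gives (1.3) for both difference schemes.*

*Proof.* With $\alpha_0=\varepsilon/\sqrt2$, Theorem 3.3 gives

$$\sqrt2\,\varepsilon(1-C\varepsilon)\le1-\rho(\alpha_0)\le1-\rho(\alpha_{\rm opt})\le\sqrt2\,\varepsilon\min\Big\{\frac{\alpha_{\rm opt}}{\alpha_0},\frac{\alpha_0}{\alpha_{\rm opt}}\Big\}(1+C\omega).$$

Both estimates follow. To obtain (1.3), use $m=2d(1+O(\varepsilon))$ and $r=\frac12qh(1+O(\varepsilon))$. ∎

For $q=0$, we have $\rho(\alpha)=\sigma(\alpha)$. Thus the limit of $(1-\rho(\alpha_{\rm opt}))/h$ as $h\to0$ equals $\pi$ at $q=0$ but tends to $\sqrt2\pi$ as $q\downarrow0$.

Theorem 3.3 also evaluates the two parameters proposed in [2]. For fixed $q>0$,

$$1-\rho(\alpha^*)\sim\pi h\min\Big\{2,\ 1+\frac{q^2}{4\pi^2}\Big\},\qquad1-\rho(\tilde\alpha)\sim\frac{qh}{2d}.$$

If $q\to\infty$ while $qh\to0$, then $\alpha_{\rm opt}/\tilde\alpha\to\sqrt2\,d$.

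Eigenvalues of convection-diffusion operators can be poor predictors of transient behavior [13]. For fixed $q$, however, any rate below $\mu(\alpha)$ also holds in norm, with a constant independent of the mesh. The proof is a discrete form of the Gearhart–Prüss argument [12].

**Theorem 3.5.** *Fix $q>0$, $a\ge1$, and $0<\nu<1$. There is a constant $C=C(d,q,a,\nu)$ such that, for all sufficiently small $h$ and all $\alpha$ satisfying (3.2),*

$$\|M(\alpha)^k\|\le C\big(1-\nu\mu(\alpha)\big)^k,\qquad k=0,1,2,\ldots.$$

*Proof.* Write $M=M(\alpha)$ and $\rho_1=1-\nu\mu(\alpha)$. Theorem 3.3 gives $\rho(\alpha)<\rho_1$. Since $\|S\|=O(\alpha)$, the factorization of $M$ preceding (1.2) gives $\|M^k\|\le C$ for all $k$.

Suppose that $|\lambda|=\rho_1$ and $\|(M-\lambda)v\|\le\delta'\varepsilon\|v\|$ for some $v\ne0$. Then (2.4) holds at $t=0$ with

$$u=(\alpha+H)^{-1}(\alpha-S)v,\qquad2g=\lambda^{-1}(\alpha+S)(M-\lambda)v.$$

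For the $t$ of Lemma 3.1, the condition number of $e^{tX}$ is at most $e^{|t|dn}\le C$, because $q$ is fixed. After weighting and normalizing, that lemma applies with $\delta=C\delta'$. It gives a contradiction when $\delta'$ is a sufficiently small constant and $h$ is small. Hence $\|(\lambda-M)^{-1}\|\le C/\varepsilon$ on $|\lambda|=\rho_1$.

By Parseval's identity,

$$\int_{|\lambda|=1+\varepsilon}\|(\lambda-M)^{-1}y\|^2\,|d\lambda|\le\frac C\varepsilon\|y\|^2.$$

The resolvent identity transfers this estimate to $|\lambda|=\rho_1$, and the same holds for the adjoint resolvent. Applying the Cauchy–Schwarz inequality to

$$(k+1)\langle M^ky,y'\rangle=\frac1{2\pi i}\int_{|\lambda|=\rho_1}\lambda^{k+1}\langle(\lambda-M)^{-2}y,y'\rangle\,d\lambda,$$

we obtain $\|M^k\|\le C\rho_1^k/(\varepsilon(k+1))$. This proves the assertion for $k\ge1/\varepsilon$. For smaller $k$, use $\|M^k\|\le C$ and $\rho_1^k\ge c$. ∎

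## 4. Large mesh Reynolds numbers

In this section, we show that the order $r^{-1/2}$ in Corollary 2.3 cannot be improved. Only the centered scheme is concerned, since the upwind scheme has $r<1$.

**Theorem 4.1.** *There are positive constants $r_0$, $c$, and $C$, depending only on $d$, such that for $r\ge r_0$ and $n\ge n_0(d,r)$ the model matrices (2.1) satisfy*

$$c\sqrt r\le\alpha_{\rm opt}\le C\sqrt r,\qquad\frac c{\sqrt r}\le1-\rho(\alpha_{\rm opt})\le\frac C{\sqrt r}.$$

*In contrast, $1-\rho(\tilde\alpha)\le8d/r$.*

*Proof.* Corollary 2.3 gives $1-\rho(\alpha_{\rm opt})\ge c_1r^{-1/2}$. For $\alpha>2$,

$$\rho(\alpha)\ge|\det P|^{1/N}\ge\frac{\alpha-2}{\alpha+2}\ge1-\frac4\alpha.$$

All the assertions will therefore follow once we find $\xi_0>0$ such that

$$1-\rho(\alpha)<c_1r^{-1/2}\qquad\text{for }0<\alpha\le\xi_0\sqrt r.\tag{4.1}$$

Let $\tau=N^{-1}\operatorname{tr}$, so that $\rho(\alpha)^k\ge|\tau((PQ)^k)|$. For $\theta\in[-\pi,\pi]^d$, put

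$$\hat H=1-\frac1d\sum_j\cos\theta_j,\qquad s=\frac1d\sum_j\sin\theta_j,\qquad\hat P=\frac{\alpha-\hat H}{\alpha+\hat H},\qquad\hat Q=\frac{\alpha-irs}{\alpha+irs}.$$

Integrals below are taken with respect to normalized Lebesgue measure.

As $n\to\infty$, the normalized trace of a fixed product of continuous functions of $H$ and of $S$ tends to the integral of the corresponding functions of $\hat H$ and $irs$. For polynomials, this holds because only a fraction $O(1/n)$ of the diagonal entries is affected by the boundary. Uniform approximation gives the general case. For fixed $k$ and $r$, equicontinuity makes the convergence of $\tau((PQ)^k)$ uniform for $\alpha$ in compact subsets of $(0,\infty)$.

*First range: $\alpha\le\alpha_1=\delta r^{-1/2}$.* Here $0<\delta\le\frac12$ will be fixed below. Choose an even $k\in[1/\alpha_1,3/\alpha_1]$. At least half of the eigenvalues of $H$ are not less than one, so

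$$\tau(P^k)\ge\frac12\Big(\frac{1-\alpha_1}{1+\alpha_1}\Big)^k\ge\frac12e^{-9}.$$

Telescoping $(PQ)^k-(-P)^k$ gives

$$|\tau((PQ)^k)-\tau(P^k)|\le k\,\tau(|I+Q|)\le k\,\tau\big(2\alpha_1|\alpha_1+S|^{-1}\big).$$

The set $\{|s|\le x\}$ has measure at most $C\sqrt x$, as one sees by fixing $\theta_2,\ldots,\theta_d$. The limit of the last expression is therefore at most

$$Ck\sqrt{\alpha_1/r}\le C\delta^{-1/2}r^{-1/4}.$$

For $r$ and then $n$ sufficiently large, we obtain $\rho(\alpha)^k\ge\frac14e^{-9}$, and hence $1-\rho(\alpha)\le11\delta r^{-1/2}$. We fix $\delta<c_1/11$.

*Second range: $\xi=\alpha/\sqrt r\in[\delta/r,\xi_0]$, with $\xi_0\le1$.* Choose an even $k$ between $\sqrt r\,\xi^{-1/4}$ and $3\sqrt r\,\xi^{-1/4}$. Put

$$\ell=\sqrt{\alpha/k},\qquad\Sigma=\{\theta:|s(\theta)|\le4k\alpha/r\}.$$

Then $\ell$ is comparable to $\xi^{5/8}$. Outside $\Sigma$, we have $|\hat Q^k-1|\le k|\hat Q+1|\le\frac12$. Thus

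$$\operatorname{Re}\int\hat P^k\hat Q^k\ge\frac12\int\hat P^k-\frac32\int_\Sigma\hat P^k.\tag{4.2}$$

On $|\theta|\le\ell$, we have $\hat P\ge1-1/k$, so $\int\hat P^k\ge c\ell^d$. The inequality $(1-x)/(1+x)\le e^{-2x}$ for $0\le x\le1$ gives

$$\hat P^k\le e^{-2k\hat H/\alpha}+e^{-k\alpha}\le e^{-c|\theta|^2/\ell^2}+e^{-\delta\xi^{-1/4}}.$$

The last term is $o(\ell^d)$ as $\xi\to0$. In the other term, substitute $\theta=\ell\varphi$. Membership in $\Sigma$ requires $|s(\ell\varphi)|/\ell\le C\xi^{1/8}$, whereas $s(\ell\varphi)/\ell\to d^{-1}\sum_j\varphi_j$, which is nonzero almost everywhere. By dominated convergence, $\int_\Sigma\hat P^k=o(\ell^d)$, uniformly in $r$.

For sufficiently small $\xi_0$, the right side of (4.2) is therefore at least $c\ell^d$. For fixed $r$, this range of $\alpha$ is compact and involves finitely many $k$. Hence, for all sufficiently large $n$, we have $\rho(\alpha)^k\ge c\ell^d$ throughout the range, and

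$$1-\rho(\alpha)\le C\xi^{1/4}\ln(1/\xi)\,r^{-1/2}.$$

Decreasing $\xi_0$ if necessary proves (4.1). ∎

**Corollary 4.2.** *For every fixed $r>0$ and all sufficiently large $n$, the model matrices (2.1) satisfy*

$$c\min\{r,r^{-1/2}\}\le1-\rho(\alpha_{\rm opt})\le C\min\{r,r^{-1/2}\},$$

*where $c$ and $C$ depend only on $d$.*

*Proof.* The left inequality follows from Corollary 2.3. For the right one, use Corollary 3.4 with $h\le r$ when $r$ is small, Theorem 4.1 when $r$ is large, and $\rho\ge0$ in between. ∎

## 5. Numerical examples

We compare Theorem 3.3 with the spectral radii reported in [2, Table 2] for $d=1$ and $n=64$. As the prediction we use $e^{-\mu(\alpha)}$, which agrees with $1-\mu(\alpha)$ to the order of the theorem. No constant is fitted.

**Table 1.** *Published values and, in parentheses, predictions. The optimal parameter is given in the original scaling, and the last column is evaluated at its published value.*

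| Scheme | $q$ | $\rho(\alpha^*)$ | $\rho(\tilde\alpha)$ | $\alpha_{\rm opt}$ | $\rho(\alpha_{\rm opt})$ |
|---|---|---|---|---|---|
| centered | 1 | 0.9516 (0.9516) | 0.9923 (0.9923) | 0.07 (0.0692) | 0.9339 (0.9339) |
| centered | 10 | 0.9086 (0.9079) | 0.9264 (0.9260) | 0.13 (0.1285) | 0.8807 (0.8808) |
| upwind | 1 | 0.9517 (0.9517) | 0.9924 (0.9924) | 0.07 (0.0697) | 0.9342 (0.9334) |
| upwind | 10 | 0.9085 (0.9079) | 0.9314 (0.9311) | 0.13 (0.1313) | 0.8874 (0.8863) |

All twelve spectral radii are reproduced to within $0.0012$, whereas $\sigma(\alpha)>0.9527$ for every $\alpha$. For $q=100$ and $q=1000$, the number $r$ is not small and section 3 does not apply. The published minima then lie between $0.44$ and $0.64$, in qualitative agreement with Corollary 2.3.

## 6. Conclusion and remarks

For the Dirichlet model problem, we have determined the optimal HSS parameter and the optimal convergence rate with sharp constants when $q$ is bounded away from zero and $qh\to0$. We have also determined the order of the optimal rate on fine grids at every fixed mesh Reynolds number.

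The factor $\sqrt2$ has an informal interpretation. Under the Cayley transform of $S$, a wave of frequency $\theta_j$ travels to the boundary and returns with frequency $\pi-\theta_j$. A rapidly oscillating error therefore cannot remain at the top of the spectrum of $H$, and on average it sees the diagonal of $H$. This resembles the averaging of damping along rays for the wave equation [11]. The weight in Case 2 of Lemma 3.1 performs this averaging.

We have not determined the sharp constants at a fixed positive $r$, or the transition in which $q$ tends to zero together with $h$. The constant in Theorem 3.5 depends on $q$. When $q$ grows with $n$, our results concern the asymptotic convergence factor and do not imply mesh-independent iteration counts.

## Appendix

The first lemma is related to Kahan's work on nearly Hermitian matrices [10]. Its loss is logarithmic in a proportion of the eigenvalues, instead of in the dimension.

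**Lemma A.1.** *Let $G$ be Hermitian of order $N$, with $0\le G\le I$, and let $\delta,\vartheta>0$. Suppose that at least $\vartheta N$ eigenvalues of $G$ lie in $[1-\delta,1]$, that $\|E\|\le\delta$, and that $\Delta=\delta\ln(2/\vartheta)\le1/100$. Then $G+E$ has an eigenvalue $\zeta$ with $|\zeta-1|\le30\Delta$.*

*Proof.* Let $\tau=N^{-1}\operatorname{tr}$, $k=\lfloor1/(12\delta)\rfloor\ge1/(24\delta)$, and $g=\tau(G^k)^{1/k}$. Since $\delta\le2\Delta$,

$$2^{-1/k}g\ge(1-\delta)(\vartheta/2)^{1/k}\ge1-26\Delta.$$

In particular, $g\ge\frac14$ and $\delta\le g/(3k)$. Expand $(G+E)^k$ and apply Hölder's inequality $|\tau(F_1\cdots F_k)|\le\prod_j\tau(|F_j|^k)^{1/k}$ [5]. This gives

$$|\tau((G+E)^k)-g^k|\le(g+\delta)^k-g^k\le(e^{1/3}-1)g^k\le\tfrac12g^k.$$

Thus $G+E$ has an eigenvalue with $|\zeta|\ge2^{-1/k}g\ge1-26\Delta$. By the Bauer–Fike theorem, $\zeta$ is within $\delta$ of $[0,1]$. Hence $|\zeta-1|\le26\Delta+2\delta\le30\Delta$. ∎

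**Lemma A.2.** *Let $n\ge2$, let $H$, $K$, and $D$ be the model matrices of section 2, and put $L=I+iD$.*

(i) *For $0<\xi\le\frac12$, at least $\xi^dN$ eigenvalues of $H$ lie within $2\pi^2\xi^2$ of its smallest eigenvalue $1-\cos\pi h$.*

(ii) *The matrix $L$ is unitarily similar to $H$, and $\|Lf\|^2+\|Kf\|^2\le2\langle Lf,f\rangle$.*

(iii) *For every $\varepsilon>0$, with $C$ depending only on $d$,*

$$\|(H+\varepsilon^2)^{-1}D^2f\|\le C\big(\|f\|+\varepsilon^{-1/2}\langle Lf,f\rangle^{1/2}\big).$$

*Proof.* (i) The sine transform diagonalizes $H$, with eigenvalues $1-d^{-1}\sum_j\cos k_j\pi h$ for $1\le k_j\le n$. Put $l=\lceil\xi/h\rceil\le n$. There are $l^d\ge\xi^dN$ indices with all $k_j\le l$. Their eigenvalues exceed the smallest one by at most $\frac12\pi^2h^2(l^2-1)\le2\pi^2\xi^2$.

(ii) Conjugation by the diagonal unitary matrix $e^{-i\pi X/2}$ maps $B$ to $-iB$. It therefore maps $H$ to $L$ and $D$ to $-iK$. Now apply (2.2).

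(iii) Let $K_j=\frac12(J_j+J_j^*)$, $D_j=\frac12(J_j-J_j^*)$, and $H_j=I-K_j$. The matrices $H_j$ commute with one another and satisfy $0<H_j\le dH$. By (2.2) in one dimension, $D_j=H_j^{1/2}U_j$, where $\|U_j\|\le\sqrt2$ and $U_j$ acts only in direction $j$. For $j\ne l$, it follows that

$$(H+\varepsilon^2)^{-1}D_jD_l=(H+\varepsilon^2)^{-1}H_j^{1/2}H_l^{1/2}U_jU_l=O(1).$$

For the remaining terms of $D^2$, we use

$$D_j^2=-H_j(I+K_j)+\tfrac12\Pi_j,$$

where $\Pi_j$ is the orthogonal projection onto the grid points with $k_j\in\{1,n\}$. The first summand again contributes $O(1)$.

Writing $2\langle H_jf,f\rangle$ as a sum of squared differences shows that $\Pi_j\le2H_j\le2dH$. The diagonal similarity in (ii) fixes $\Pi_j$, so $\|\Pi_jf\|^2\le2d\langle Lf,f\rangle$. Finally, the one-dimensional sine transform gives

$$\|(H_j+\varepsilon^2)^{-1}\Pi_j\|^2\le4h\sum_{k=1}^n\frac{\sin^2k\pi h}{(1-\cos k\pi h+\varepsilon^2)^2}\le8h\sum_{k=1}^n\frac1{2k^2h^2+\varepsilon^2}\le\frac C\varepsilon.$$

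Since $\|(H+\varepsilon^2)^{-1}(H_j+\varepsilon^2)\|\le d$, this proves (iii). ∎
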